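# Fed-Phase: The Optimal Number of Channel Uses for Over-the-Air Federated Learning of Large Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning (OtA-FL) with shared random projections can train a model using fewer channel symbols than the model has parameters. The convergence theorem of Fed-ZOE, a method of this kind, does not explain this regime. Its bound grows with the number of parameters, requires bounded gradients, and lets channel noise decay only as $1/\sqrt T$ in the number of rounds. We present Fed-Phase, which transmits projections as phases. With $K$ devices, initial gap $\Delta$ and Hessian trace at most $\tau$, it reaches gradient norm $O(\epsilon)$ with $O(\tau\Delta/(R\epsilon^2))$ symbols in the bandwidth-limited regime. For arbitrarily heterogeneous data and signal-to-noise ratios $\rho_1\le\dots\le\rho_K$,
$$R=\min\Big\{\rho_1,\ 1+\min_k\frac{\ln(1+\rho_k)}{\ln(1+k)}\Big\}.$$
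For large models we prove a matching lower bound against all protocols, including those with feedback and unlimited local computation. The bounds agree up to absolute constants for every profile of channel gains. We also quantify how much a gradient bound increases $R$.

## I. Introduction

In federated learning, edge devices (EDs) train a common model with the help of a parameter server (PS). For large models, the uplink is usually the scarcest resource.

**Over-the-air FL.** A wireless channel adds simultaneous signals, so it can perform the aggregation itself. Fed-ZOE, by Jang, Lyu, Love and Yang [1], sends $L$ random projections of each $S$-dimensional update in this way. Its Theorem 1 bounds the mean squared gradient by $O(1/\sqrt T)$ for smooth local losses with bounded gradients. The bound needs a number of rounds that grows with $S$. Its channel-noise term is proportional to $S$, to the squared gradient bound, and to the inverse signal-to-noise ratio (SNR) of the weakest ED. A follow-up [2] keeps a step-size condition of the same type.

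**Challenges.** Two obstacles separate this theorem from an optimal one.

**C1) Dimension-free guarantees assume exact arithmetic on the link.** The Hessian trace is known to replace $S$ in sketched methods [3], [4] and in zeroth-order methods [5], [6]. In particular, Peng, Tang and Jia [5] show that $\Theta(\tau\Delta/\epsilon^2)$ exact function values are optimal when $S\ge\tau\Delta/\epsilon^2$. These results count noiseless real numbers. Over the air, the useful signal is a small sum of large terms, each sent with limited power.

**C2) Existing lower bounds do not determine the cost of the channel.** Those for compressed nonconvex optimization restrict the algorithm or the compressor [7], [8]. Those for noisy links concern convex problems [9] or statistical estimation [10]. A capacity argument allows $\ln(1+\rho)$ projections per symbol, which we show to be unattainable.

| Ref. | Uplink | Model size enters through | Lower bound |
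|---|---|---|---|
| [1] | noisy, multiple access | $S$ | none |
| [3], [4] | noiseless reals | Hessian spectrum | none |
| [5] | none (function values) | Hessian trace | queries |
| [7], [8] | prescribed compressors | compression ratio | restricted algorithms |
| Ours | noisy, multiple access | Hessian trace | all protocols |

**Research question.** *For given channel gains, how many uplink symbols does it take to reach a stationary point of a large model?*

**Our Contributions and Novelty.**

- Theorem 1 gives a dimension-free guarantee under weaker assumptions than [1]. Compression and channel noise contribute only $O(1/T)$. Projection takes $O(S\log S)$ operations instead of $O(SL)$.
- Theorem 2 gives a matching lower bound. To our knowledge, this is the first characterization of the symbol cost without a logarithmic gap. With $K$ equally strong EDs and arbitrary data, raising the SNR from $1$ to any fixed power of $K$ saves only a constant factor.
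- At low SNR and moderate accuracy, the dependence on the gradient bound is unavoidable, even when all EDs have the same Hessian.

The use of the trace is not new, and our hard loss is a truncated form of the quadratic in [5]. Dithered modular aggregation comes from lattice coding [11], [12] and has been applied to FL [13]. We also borrow periodic quantization of projections [14], randomized Hadamard transforms [15], and candidate validation [16]. Side information that makes sources independent is a standard converse device [17], [18]. Our converse applies it to subsets of every size and integrates over the resulting scales.

**Notations.** We write $[K]=\{1,\dots,K\}$. The symbols $O$, $\Theta$, $\lesssim$ and $\gtrsim$ hide absolute constants. Information is measured in nats, and $\operatorname{mmse}(X\mid W)=\mathbb E\|X-\mathbb E[X\mid W]\|^2$.

## II. System Model

**Learning Modeling.** ED $k$ has a differentiable loss $F_k:\mathbb R^S\to\mathbb R$, and $F=\frac1K\sum_kF_k$. All parties share an initial point $\mathbf w_0$ and a random seed. In one round, each ED may compute $I$ stochastic gradients, the uplink may be used $L$ times, and the PS may broadcast without error. The PS outputs the final model $\widehat{\mathbf w}$.

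**Channel Modeling.** As in [1], the PS observes $\mathbf r^{\mathrm H}(\sum_k\mathbf h_kx_k+\mathbf n)$, with transmit power $P$ and noise power $N_0$. We take the channels and the combiner $\mathbf r$ to be fixed and known. After phase compensation and normalization,
$$y=\sum_{k\in[K]}\sqrt{\rho_k}\,x_k+\nu,\qquad \nu\sim\mathcal{CN}(0,1),\qquad \mathbb E|x_k|^2\le1,\tag{1}$$
where $\rho_k=P|\mathbf r^{\mathrm H}\mathbf h_k|^2/(N_0\|\mathbf r\|^2)$. The noise is independent across symbols. We order the EDs so that $0<\rho_1\le\dots\le\rho_K$.

## III. Proposed Method

We first describe one iteration at the model $\mathbf w$, with a scale $\alpha>0$. The parameters $q,b,d$ are set in Section IV. All random choices are fresh and independent.

### A. Local Update

The $q-1$ weakest EDs stay silent. Each ED $k\ge q$ computes the average $\bar{\mathbf g}_k$ of $b$ stochastic gradients at $\mathbf w$. We put $\mathbf g=\frac1K\sum_{k\ge q}\bar{\mathbf g}_k$.

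### B. Gradient Compression

By adding unused coordinates, assume that $S$ is a power of two. Let $\mathbf Q$ be the orthogonal Hadamard matrix times a diagonal matrix of random signs. Split $[S]$ into $d$ equal blocks with coordinate projections $\mathbf E_l$, and set $\mathbf P_l=\mathbf Q^{\mathrm T}\mathbf E_l\mathbf Q$.

The seed provides $\mathbf Q$, a vector $\mathbf z\sim\mathcal N(0,\mathbf I_S)$, and numbers $a_l$ distributed as $|\mathcal N(0,1)|$. ED $k$ forms the phases
$$\phi_{k,l}=\frac{a_l\sqrt d}{K\alpha}\langle\mathbf P_l\mathbf z,\bar{\mathbf g}_k\rangle,\qquad l\in[d].\tag{2}$$
The random frequencies $a_l$ remove any need to know $\|\mathbf g\|$.

### C. Global Aggregation

The PS obtains
$$\theta_l=\sum_{k\ge q}\phi_{k,l}+e_l\pmod{2\pi},\tag{3}$$
where $e_l$ is a phase error. At low SNR, each phase is sent in analog form and repeated. At high SNR, several phases share one symbol, and weaker EDs occupy its less significant digits. Appendix A specifies both modes.

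### D. Downlink Broadcast

The PS draws signs $\sigma_l\in\{\pm1\}$ with conditional means $\sin\theta_l$ and broadcasts them. Every party sets
$$\mathbf w^+=\mathbf w-\frac{\eta}{\sqrt d}\sum_{l\in[d]}\sigma_l\mathbf P_l\mathbf z.\tag{4}$$
Both (2) and (4) take $O(S\log S)$ operations.

**Algorithm 1 (Fed-Phase).** Put $\delta=1/300$. For each $\alpha=25\epsilon,50\epsilon,100\epsilon,\dots$ with $\alpha^2\le\beta\Delta$, run three independent trials of the following form.

1. Set $\eta=\delta\alpha/\beta$ and $M=\lceil\beta\Delta/(\delta\alpha)^2\rceil$. Perform $M$ iterations from $\mathbf w_0$.
2. Choose a candidate uniformly among the $M$ points at which gradients were computed.
3. At the candidate, repeat (2) and (3) $M$ times with $d=1$ and fresh gradients. Accept the candidate if the average of $\cos\theta_1$ is at least $0.16$.

Output the first accepted candidate, or $\mathbf w_0$ if there is none.

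## IV. Theoretical Results

**Assumption 1.**

- (A1) $F(\mathbf w_0)-\inf F\le\Delta$.
- (A2) $\nabla F$ is $\beta$-Lipschitz.
- (A3) Stochastic gradients are drawn independently, are unbiased, and have variance at most $\xi^2$.
- (A4) Their second moments are at most $G^2$, where $G=\infty$ is allowed.

Let $\tau\in[\beta,\beta S]$ satisfy $\operatorname{tr}\nabla^2F\le\tau$ almost everywhere. This is no restriction, since $\tau=\beta S$ always qualifies. The assumptions of [1] imply ours, with $G$ equal to the constant $G_2$ there.

Throughout, $0<\epsilon\le\min\{G,\sqrt{\beta\Delta}\}$. Let $d$ be the least power of two with $d\ge\tau/\beta$, and set
$$q=\max\{1,\lceil K\epsilon/G\rceil\},\qquad b=\max\{1,\lceil\xi^2/(K\epsilon^2)\rceil\},$$
$$\mu_q=\min_{k\ge q}\frac{\ln(1+\rho_k)}{\ln(1+k)},\qquad R=\min\{q^2\rho_q,\ 1+\mu_q\}.\tag{5}$$

The first lemma shows that the channel delivers about $R$ phases per symbol.

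**Lemma 1.** *Suppose that $q=1$ or that $\mathbb E\phi_{k,l}^2\le q^{-2}$ for all $k,l$. With $O(1+d/R)$ symbols, the PS can obtain (3), where $(e_l)$ is independent of all earlier variables and $\mathbb E\cos e_l\ge1/2$.*

The proof is in Appendix A.

**Proposition 1.** *Under Assumption 1, each iteration of Algorithm 1 satisfies, conditionally on $\mathbf w$,*
$$\mathbb EF(\mathbf w^+)\le F(\mathbf w)-\frac{\eta\alpha}{24}\,\mathbb P(\|\mathbf g\|>\alpha)+2\delta\eta\alpha.\tag{6}$$

The proof is in Appendix B.

**Theorem 1 (Convergence).** *Under Assumption 1, Algorithm 1 achieves $\mathbb E\|\nabla F(\widehat{\mathbf w})\|^2\le(400\epsilon)^2$. Its numbers of uplink symbols and rounds are deterministic and satisfy*
$$n\lesssim\frac{\beta\Delta}{\epsilon^2}+\frac{\tau\Delta}{R\epsilon^2},\qquad 
T\lesssim\frac{\beta\Delta}{\epsilon^2}+\frac{\beta\Delta\xi^2}{KI\epsilon^4}+\frac{\tau\Delta}{LR\epsilon^2}.\tag{7}$$
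*Consequently, for every budget of $T\ge1$ rounds, one can achieve*
$$\mathbb E\|\nabla F(\widehat{\mathbf w})\|^2\lesssim\sqrt{\frac{\beta\Delta\xi^2}{KIT}}+\frac{\beta\Delta}{T}+\frac{\tau\Delta}{(1+\mu_1)LT}+\min\Big\{\frac GK\sqrt{\frac{\tau\Delta}{\rho_1LT}},\ \frac{\tau\Delta}{\rho_1LT}\Big\}.\tag{8}$$

The proof is in Appendix C.

The first two terms of (8) are those of minibatch SGD over an ideal link. For the combiner $\mathbf r_{\mathbb 1}$ of [1], we have $1/(K^2\rho_1)=N_0\|\mathbf r_{\mathbb 1}\|^2$. The first branch of the minimum therefore corresponds to the noise term of [1], with $\tau$ in place of $\beta S$. The second branch decays as $1/T$ and does not involve $G$.

We do not compare the powers of $K$, $L$ and $I$ printed in [1]. Its proof omits the cross terms between EDs that share directions, and the sums of noise over projections and over local steps.

For the converse, a *protocol* may use any encoders that satisfy (1). Each ED may know its loss exactly, and the PS may broadcast anything after every symbol.

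**Theorem 2 (Lower bound).** *Let $D=\lfloor\min\{S,\tau\Delta/\epsilon^2\}\rfloor$ and suppose that $D\ge\ln(1+K)$. If a protocol with $n$ uplink symbols achieves $\mathbb E\|\nabla F(\widehat{\mathbf w})\|^2\le\epsilon^2/2000$ on every instance with the given parameters, then*
$$n\ge\max_{1\le J\le K/q}\ \frac{D\ln(1+J)}{8\ln(1+10^4J^2q^2\rho_{Jq})}.\tag{9}$$
*This holds even for exact gradients and convex, $\beta$-smooth local losses with identical Hessians.*

The proof is in Appendix D.

**Corollary 1 (Optimality).** *Suppose in addition that $S\ge\tau\Delta/\epsilon^2$ and $R\le\tau/\beta$. Up to absolute constant factors in $\epsilon$, the optimal number of uplink symbols is*
$$\Theta\Big(\frac{\tau\Delta}{R\epsilon^2}\Big)$$
*in each of the following cases:*

1. *$\epsilon\le G/K$, which includes $G=\infty$, with arbitrary gains;*
2. *$q^2\rho_q\le1$, with arbitrary gains;*
3. *equal gains and $q\le\sqrt K$.*

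*In all other cases the two bounds differ by $O(\ln 2q)$.*

*Proof.* Taking $J=1$ in (9) gives $n\gtrsim D/(q^2\rho_q)$, which settles case 2.

Next, let $k$ attain $\mu_q$, and put $J=\lfloor k/q\rfloor$ and $\omega=\ln q/\ln(1+J)$. Since $\rho_{Jq}\le\rho_k$ and $1+k\le q(1+J)$,
$$\ln(1+10^4J^2q^2\rho_{Jq})\le16(1+\omega)(1+\mu_q)\ln(1+J).$$
Together the two choices give $n\gtrsim D/((1+\omega)R)$. We have $\omega=0$ in case 1. In case 3, $k=K$ and $\omega\le1$. In general, $\omega\le\log_2q$. The upper bound is (7). ∎

For example, take equal gains $\rho$, $K\ge2$ and $G=\infty$. The optimal number of projections per symbol has three regimes.

| SNR | $\rho\le1$ | $1\le\rho\le K$ | $\rho\ge K$ |
|---|---|---|---|
| $R$ | $\Theta(\rho)$ | $\Theta(1)$ | $\Theta(\ln\rho/\ln K)$ |

Thus one projection per symbol, the choice made in Fed-ZOE, has the optimal order throughout the middle regime.

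## V. Conclusion

We determined the uplink cost of training a large model over a noisy multiple-access channel. It is the product of a curvature factor $\tau\Delta/\epsilon^2$ and an explicit channel factor $1/R$.

Some questions remain. A factor $\ln 2q$ is unresolved outside the three cases of Corollary 1, and the lower bound saturates when $S<\tau\Delta/\epsilon^2$. We do not prove that the two ideal-link terms in (8) are optimal under a trace bound. Our constants are not optimized, and we report no experiments.

## Appendix A: Phase Aggregation and Proof of Lemma 1

**Analog mode ($\mu_q<53$).** Treat each $l$ separately. If $q>1$, let $c_k=\phi_{k,l}$. If $q=1$, let $c_k$ be $\phi_{k,l}$ reduced modulo $2\pi$ to $[-\pi,\pi)$. In both cases $\mathbb Ec_k^2\le\pi^2/q^2$, so
$$x_k=(q/\pi)\sqrt{\rho_q/\rho_k}\;c_k$$
meets the power constraint.

The EDs repeat this symbol $\lceil4/(q^2\rho_q)\rceil$ times. The PS averages the real parts and rescales them. It obtains $\sum_kc_k$ plus an independent centered Gaussian error of variance at most $\pi^2/8$. Hence $\mathbb E\cos e_l\ge e^{-\pi^2/16}>1/2$. Since $R\le\min\{q^2\rho_q,54\}$, the cost is $O(d/R)$.

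**Digital mode ($\mu_q\ge53$).** We send $m=\lfloor\mu_q/53\rfloor$ phases per symbol, so the cost is $\lceil d/m\rceil=O(1+d/R)$. For $i\ge0$, define
$$B_i=2^{2^i},\qquad \mathcal C_i=\{k\ge q:\sqrt{B_i}<1+k\le B_i\},\qquad Q_i=8B_i^2,\qquad W_i=B_iQ_i\le B_i^6.$$
The classes $\mathcal C_i$ partition the active EDs, and $|\mathcal C_i|<B_i$.

ED $k\in\mathcal C_i$ takes shared dithers $u_{k,l}$, uniform on $[0,Q_i)$, and computes
$$r_{k,l}=\big(Q_i\phi_{k,l}/(2\pi)+u_{k,l}\big)\bmod Q_i.$$
It rounds $r_{k,l}$ to the nearest integer modulo $Q_i$.

Consider a mixed-radix system with $m$ lowest digits in base $W_0$, then $m$ digits in base $W_1$, and so on. The ED writes its $m$ values in the digits of its class and zeros elsewhere. The resulting integer satisfies
$$A_k<\prod_{i'\le i}W_{i'}^m\le B_i^{12m}\le(1+k)^{24m}.$$
It transmits $x_k=4A_k/\sqrt{\rho_k}$. This is feasible because
$$\rho_k\ge(1+k)^{\mu_q}-1\ge(1+k)^{53m-1}\ge16(1+k)^{48m}.$$

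The PS rounds $\operatorname{Re}(y)/4$ to an integer and extracts its digits $N_{i,l}$, reducing modulo the range of the system if necessary. It outputs
$$\theta_l=\sum_i\frac{2\pi}{Q_i}\Big(N_{i,l}-\sum_{k\in\mathcal C_i}u_{k,l}\Big).$$
Modulo $2\pi$, the error is the same expression with $r_{k,l}$ in place of $u_{k,l}$. Whatever the phases are, the $r_{k,l}$ are independent and uniform. The errors depend only on them and on the channel noise, which proves the independence claim.

By Chebyshev's inequality, the rounded integer equals $\sum_kA_k$ with probability at least $7/8$. This sum has no carries, so on that event
$$|e_l|\le\sum_i B_i\pi/Q_i\le\pi/8.$$
Therefore $\mathbb E\cos e_l\ge\frac78\cos\frac\pi8-\frac18>\frac12$. ∎

## Appendix B: Proof of Proposition 1

**Preliminaries.** The silent EDs cause a bias of at most $\epsilon$, by the choice of $q$. The variance of $\mathbf g$ is at most $\xi^2/(Kb)\le\epsilon^2$. Thus
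$$\mathbb E\|\mathbf g-\nabla F(\mathbf w)\|^2\le2\epsilon^2\le\delta\alpha^2.\tag{10}$$
Since $\mathbb E\mathbf P_l=\mathbf I/d$, we have $\mathbb E\phi_{k,l}^2\le G^2/(K\alpha)^2$. If $q>1$, then $q\le2K\epsilon/G$, so this is at most $q^{-2}$. Lemma 1 therefore applies.

Condition on $\mathbf g$ and $\mathbf Q$. Choose unit vectors $\mathbf f_l$ in the range of $\mathbf P_l$ with $\mathbf P_l\mathbf g=\|\mathbf P_l\mathbf g\|\mathbf f_l$. Write
$$\mathbf z=\sum_l\zeta_l\mathbf f_l+\mathbf z_\perp,\qquad t_l=\sqrt d\,\|\mathbf P_l\mathbf g\|/\alpha,\qquad v=\eta^2/d,$$
where $\mathbf z_\perp$ is orthogonal to every $\mathbf f_l$. Then $\theta_l=a_lt_l\zeta_l+e_l$, so $\mathbf z_\perp$ is independent of all $\zeta_l$ and $\sigma_l$.

**Part A: compression noise.** The map $\sum_l\sigma_l\mathbf P_l$ is orthogonal and preserves the span of the $\mathbf f_l$. Given $(\zeta_l,\sigma_l)_l$, the point $\mathbf w^+$ therefore has the law of
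$$\mathbf w+\mathbf p+\sqrt v\,\mathbf z_\perp,\qquad \mathbf p=-\sqrt v\sum_l\sigma_l\zeta_l\mathbf f_l.$$
Add independent $\mathcal N(0,v)$ noise along each $\mathbf f_l$. By (A2), this lowers the expected loss by at most $\beta vd/2$, and it makes the noise isotropic.

For a standard Gaussian vector $\mathbf z'$, integration by parts gives
$$\frac{\mathrm d}{\mathrm ds}\mathbb EF(\mathbf x+\sqrt s\,\mathbf z')=\tfrac12\mathbb E\operatorname{tr}\nabla^2F(\mathbf x+\sqrt s\,\mathbf z')\le\tau/2.$$
Using $\tau\le\beta d$ and $\mathbb E\|\mathbf p\|^2=\eta^2$, we obtain
$$\mathbb EF(\mathbf w^+)\le\mathbb EF(\mathbf w+\mathbf p)+\beta\eta^2\le F(\mathbf w)+\mathbb E\langle\nabla F(\mathbf w),\mathbf p\rangle+\tfrac32\beta\eta^2.\tag{11}$$

**Part B: descent.** For $\zeta\sim\mathcal N(0,1)$, we have $\mathbb E[\zeta\sin(s\zeta)]=se^{-s^2/2}$ and $\mathbb E[\zeta\cos(s\zeta)]=0$. Averaging over $a_l$ gives
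$$\mathbb E[\sigma_l\zeta_l]=\frac{\chi_lt_l}{1+t_l^2},\qquad \chi_l=\sqrt{2/\pi}\;\mathbb E\cos e_l\in[\tfrac13,1].$$
Put $s_l=\sqrt d\,\|\mathbf P_l(\mathbf g-\nabla F(\mathbf w))\|/\alpha$. Then $\langle\nabla F(\mathbf w),\mathbf f_l\rangle\ge\alpha(t_l-s_l)/\sqrt d$. Since $t_l(t_l-s_l)\ge(t_l^2-s_l^2)/2$,
$$\mathbb E\langle\nabla F(\mathbf w),\mathbf p\rangle\le-\frac{\eta\alpha}{6d}\sum_l\frac{t_l^2}{1+t_l^2}+\frac{\eta}{2\alpha}\|\mathbf g-\nabla F(\mathbf w)\|^2.\tag{12}$$

Now average over $\mathbf Q$, and put $t=\|\mathbf g\|/\alpha$. Each coordinate of $\sqrt S\,\mathbf Q\mathbf g/\alpha$ is a Rademacher sum with second moment $t^2$ and fourth moment at most $3t^4$. The number $t_l^2$ is an average of squares of these coordinates. Hence $\mathbb Et_l^2=t^2$ and $\mathbb Et_l^4\le3t^4$, and Cauchy–Schwarz gives
$$\mathbb E\frac{t_l^2}{1+t_l^2}\ge\frac{t^2}{1+3t^2}\ge\frac14\mathbf 1\{t>1\}.$$
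Combining this with (10)–(12) and $\beta\eta=\delta\alpha$ proves (6). ∎

## Appendix C: Proof of Theorem 1

**Part C: the candidate.** Fix a trial and let $\mathbf x$ be its candidate. Sum (6) and use $M\eta\alpha\ge\Delta/\delta$. The average of $\mathbb P(\|\mathbf g\|>\alpha)$ over the iterations is then at most $72\delta$. By (10),
$$\mathbb P(\|\nabla F(\mathbf x)\|>2\alpha)\le73\delta<1/4.$$
Since $M\le2\beta\Delta/(\delta\alpha)^2$, inequality (6) also gives $\mathbb EF(\mathbf x)-\inf F\le5\Delta$. Smoothness implies $\|\nabla F\|^2\le2\beta(F-\inf F)$, so
$$\mathbb E\|\nabla F(\mathbf x)\|^2\le10\beta\Delta.\tag{13}$$

**Part D: the test.** Given $\mathbf x$, the $M$ cosines are independent, with mean
$$\mathbb E\cos e_1\cdot\mathbb E\big(1+\|\mathbf g\|^2/\alpha^2\big)^{-1/2}.$$
If $\|\nabla F(\mathbf x)\|\le2\alpha$, then (10) and Jensen's inequality bound this mean below by $\frac12(1+(2+\sqrt\delta)^2)^{-1/2}>0.21$. If $\|\nabla F(\mathbf x)\|>11\alpha$, the mean is at most $0.1+\delta<0.11$.

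By Hoeffding's inequality, the test errs in either case with probability at most
$$e^{-M/800}\le\alpha^2/(100\beta\Delta).$$
A trial is therefore accepted with probability at least $1/2$. Together with (13), this gives
$$\mathbb E\big[\|\nabla F(\mathbf x)\|^2\,\big|\,\text{accepted}\big]\le121\alpha^2+\alpha^2/5\le122\alpha^2.$$

**Results.** Put $\alpha_i=25\cdot2^i\epsilon$. With probability at most $8^{-i}$, all trials at scales below $\alpha_i$ are rejected. At the first unused scale, $\|\nabla F(\mathbf w_0)\|^2\le2\beta\Delta<2\alpha_i^2$. Since the trials are independent,
$$\mathbb E\|\nabla F(\widehat{\mathbf w})\|^2\le\sum_{i\ge0}8^{-i}\cdot122\alpha_i^2=244(25\epsilon)^2\le(400\epsilon)^2.$$

The trial lengths decrease geometrically, so there are $O(\beta\Delta/\epsilon^2)$ aggregations in total. Each needs $\lceil b/I\rceil$ rounds of computation and $O(1+\tau/(\beta R))$ symbols. This proves (7).

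Finally,
$$\frac1R\le\frac1{1+\mu_1}+\frac1{\rho_1}\min\Big\{1,\frac{G^2}{K^2\epsilon^2}\Big\}.$$
Take $\epsilon^2$ to be a large constant times the right side of (8). Then (7) fits in $T$ rounds. If this $\epsilon$ exceeds $\min\{G,\sqrt{\beta\Delta}\}$, the point $\mathbf w_0$ already satisfies (8). ∎

## Appendix D: Proof of Theorem 2

Fix $J\le K/q$. Let $X_1,\dots,X_J\in\mathbb R^D$ have joint density proportional to
$$\exp\Big(-\tfrac12\sum_j\|X_j\|^2-\tfrac12\|\Sigma\|^2\Big),\qquad\Sigma=\sum_jX_j.\tag{14}$$
In each coordinate, the precision matrix is $\mathbf I+\mathbf 1\mathbf 1^{\mathrm T}$. Hence $\Sigma$ and each $X_j$ have law $\mathcal N(0,\frac J{J+1}\mathbf I_D)$. Write $X_{-j}$ for all the vectors except $X_j$. Given $X_{-j}$, the vector $X_j$ has covariance $\frac12\mathbf I_D$.

**Part E: the information needed to estimate the sum.**

**Lemma 2.** *Suppose that $Y$ has a conditional density of the form $\prod_jf_j(X_j,Y)$ with respect to a fixed measure. If $\operatorname{mmse}(\Sigma\mid Y)\le D/6$, then*
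$$\frac1J\sum_j\mathrm I(X_j;Y\mid X_{-j})\ge\frac D8\ln(1+J).$$

*Proof.* Let $V_{j,\gamma}=\sqrt\gamma X_j+Z$, with $Z$ an independent standard Gaussian vector. Define
$$m_j(\gamma)=\operatorname{mmse}(X_j\mid Y,X_{-j},V_{j,\gamma}),\qquad \bar m=\frac1J\sum_jm_j.$$
These functions are nonincreasing. Without $Y$, the corresponding error is $D/(2+\gamma)$.

Fix $\mathcal A\subseteq[J]$ of size $a\ge1$. Let $\mathcal O$ consist of all $X_j$ with $j\notin\mathcal A$, together with
$$X_j-X_{j'}+Z_{jj'}\qquad(j<j',\ j,j'\in\mathcal A),$$
where the $Z_{jj'}$ are independent standard Gaussian vectors.

Given $\mathcal O$, the vectors $(X_j)_{j\in\mathcal A}$ are Gaussian, with precision matrix
$$(\mathbf I+\mathbf 1\mathbf 1^{\mathrm T})+(a\mathbf I-\mathbf 1\mathbf 1^{\mathrm T})=(1+a)\mathbf I$$
in each coordinate. They are therefore independent. Because the likelihood of $Y$ is a product, they remain independent given $(\mathcal O,Y)$. It follows that
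$$\sum_{j\in\mathcal A}\operatorname{mmse}(X_j\mid\mathcal O,Y)=\operatorname{mmse}(\Sigma\mid\mathcal O,Y)\le D/6.$$

Revealing $X_{-j}$ can only decrease the $j$-th term. Once $X_{-j}$ is known, $\mathcal O$ amounts to $a-1$ observations of $X_j$ in independent unit Gaussian noise. These are equivalent to $V_{j,a-1}$. Hence $\sum_{j\in\mathcal A}m_j(a-1)\le D/6$.

Averaging over all sets of size $a$ gives $\bar m(a-1)\le D/(6a)$. For $\gamma\in[a-1,a]$ we have $2+\gamma\le3a$. Therefore
$$\bar m(\gamma)\le\frac{D}{2(2+\gamma)}\qquad(0\le\gamma\le J).\tag{15}$$

We now use the I-MMSE identity [19]. If $X$ is square integrable and $Z$ is a standard Gaussian vector independent of $(X,W)$, then
$$\mathrm I(X;\sqrt sX+Z\mid W)=\tfrac12\int_0^s\operatorname{mmse}(X\mid W,\sqrt\gamma X+Z)\,\mathrm d\gamma.$$
Data processing and the chain rule give
$$\begin{aligned}
\mathrm I(X_j;Y\mid X_{-j})&\ge\mathrm I(V_{j,J};Y\mid X_{-j})\\
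&=\mathrm I(X_j;V_{j,J}\mid X_{-j})-\mathrm I(X_j;V_{j,J}\mid X_{-j},Y)\\
&=\frac12\int_0^J\Big(\frac D{2+\gamma}-m_j(\gamma)\Big)\mathrm d\gamma.
\end{aligned}$$
By (15), the average over $j$ is at least $\frac D4\ln(1+J/2)\ge\frac D8\ln(1+J)$. ∎

**Part F: the hard losses.** Translate so that $\mathbf w_0=0$, and identify $\mathbb R^D$ with the first $D$ coordinates. Put $\lambda=\epsilon^2/\Delta$ and $\kappa=\epsilon/(12\sqrt D)$, and define
$$\psi(\mathbf w)=\max_{\mathbf p\in\mathbb R^D,\ \|\mathbf p\|\le\epsilon/2}\Big\{\langle\mathbf p,\mathbf w\rangle-\frac{\|\mathbf p\|^2}{2\lambda}\Big\}.$$
The gradient of $\psi$ is the projection of $\lambda\mathbf w$ onto this ball. Thus $\psi$ is convex and $\lambda$-smooth, with $\lambda\le\beta$. Its Hessian trace is at most $\lambda D\le\tau$.

Divide the $Jq$ weakest EDs into $J$ groups of size $q$. Give each ED in group $j$ the loss
$$F_k(\mathbf w)=\psi(\mathbf w)-\frac{K\kappa}q\langle X_j,\mathbf w\rangle,$$
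and give all other EDs the loss $\psi$. Then $\nabla F=\nabla\psi-\kappa\Sigma$.

Call the instance *valid* if $\Sigma$ and all $X_j$ have norm at most $6\sqrt D$. By Gaussian concentration and $D\ge\ln(1+K)$, validity fails with probability at most $(J+1)e^{-25D/2}<10^{-4}$. A valid instance satisfies Assumption 1, because
$$\|\nabla F_k\|\le\frac\epsilon2+\frac{K\epsilon}{2q}\le G,\qquad F(0)-\inf F\le\frac{\|\kappa\Sigma\|^2}{2\lambda}\le\Delta.$$

Let $s_{j,t}$ be the sum of $\sqrt{\rho_k}x_k$ over group $j$ at symbol $t$. On valid instances, $\mathbb E|s_{j,t}|^2\le q^2\rho_{Jq}$. To control the energy on all instances, modify the protocol so that a group falls silent just before $\sum_t|s_{j,t}|^2$ would exceed
$$\mathcal E=10^4Jnq^2\rho_{Jq}.$$
By Markov's inequality and a union bound, this changes a run on a valid instance with probability at most $10^{-4}$.

Let $\mathcal B$ be the event that the instance is invalid or the run is changed. Then $\mathbb P(\mathcal B)\le2\cdot10^{-4}$. Estimate $\Sigma$ by $\widehat\Sigma=\nabla\psi(\widehat{\mathbf w})/\kappa$. We have
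$$\widehat\Sigma-\Sigma=\nabla F(\widehat{\mathbf w})/\kappa,\qquad\|\widehat\Sigma\|^2\le36D,\qquad\mathbb E\|\Sigma\|^4\le3D^2.$$
Splitting on $\mathcal B$ and applying Cauchy–Schwarz,
$$\mathbb E\|\widehat\Sigma-\Sigma\|^2\le\frac{144D}{2000}+72D\,\mathbb P(\mathcal B)+2D\sqrt{3\,\mathbb P(\mathcal B)}<\frac D6.\tag{16}$$

**Part G: splitting the noise.** Write the noise of symbol $t$ as a sum of $J$ independent variables $\nu_{j,t}\sim\mathcal{CN}(0,1/J)$. Put $y_{j,t}=s_{j,t}+\nu_{j,t}$. Let $U$ collect all shared and private randomness of the protocol, and let $Y=(U,(y_{j,t})_{j,t})$.

The EDs outside the groups have a known loss. By induction on $t$, the variable $Y$ therefore determines their signals, every channel output, every broadcast, and $\widehat{\mathbf w}$.

Moreover, $s_{j,t}$ is a function of $X_j$, $U$ and the earlier $y_{j',t'}$. The likelihood of $Y$ is proportional to
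$$\prod_j\prod_t\exp\big(-J|y_{j,t}-s_{j,t}|^2\big),$$
which has the product form required by Lemma 2.

Given $X_{-j}$, $U$ and the past, only $y_{j,t}$ carries information about $X_j$. The chain rule, the Gaussian maximum-entropy bound and concavity give
$$\mathrm I(X_j;Y\mid X_{-j})\le\sum_{t=1}^n\ln\big(1+J\,\mathbb E|s_{j,t}|^2\big)\le n\ln(1+J\mathcal E/n).\tag{17}$$

**Results.** By (16), Lemma 2 applies. Combining it with (17),
$$n\ln\big(1+10^4J^2q^2\rho_{Jq}\big)\ge\frac D8\ln(1+J).$$
This proves (9). ∎
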